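# Directed Factor Analysis with Arbitrary Loadings and Residual Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an unconstrained quadratic decision problem, such as mean-variance portfolio selection, can be solved from $N\le M$ samples of an $M$-dimensional Gaussian model with at most $K$ factors. The loadings and residual variances are unknown, and we assume nothing about their strength, incoherence, or identifiability. The answer depends on the share $\alpha$ of the optimal decision's risk that comes from the factors, and on the size $\delta$ of any residual correlation. We propose an efficient algorithm that lets the objective direct the choice of principal components. Given $K$, it loses at most a fraction of order $(K^2\log M+\alpha M)/N+\delta^2$ of the optimal payoff with probability 0.9, whenever this quantity is below a universal constant. For each fixed $K$, we prove that this rate is minimax optimal.

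*Subject classifications:* factor analysis; principal component analysis; high-dimensional data; portfolio management; minimax regret.

## 1. Introduction

A portfolio manager typically follows more assets than there are relevant days of history. The standard response is to fit a factor model, whose covariance matrix is low rank plus diagonal, and to pass it to an optimizer. Kao and Van Roy (2014) argued that the fit should depend on the optimizer's objective, and they introduced *directed PCA* for this purpose. Their experiments support the idea. Their performance guarantees, however, suppose that the sample covariance matrix equals the true one and that all residual variances are equal. This leaves a basic question open: with a factor model and fewer samples than variables, how good a decision can be made?

We answer this question for Gaussian data, up to a factor of order $K$ in the regret. The governing quantity is the *systematic share* $\alpha$, the fraction of the optimal portfolio's variance that is due to the factors. We give an algorithm, *directed factor analysis* (DFA), whose relative regret from $N\le M$ samples is, with probability 0.9, at most of order

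$$\frac{K^2\log M+\alpha M}{N}+\delta^2, \tag{1}$$

provided (1) is below a universal constant. Here $\delta$ bounds the distance of the residual correlation matrix from the identity. The algorithm needs $K$ but not $\alpha$ or $\delta$. We prove a lower bound of the same form, with $K$ in place of $K^2$, for all algorithms.

The loadings and residual variances enter (1) only through $\alpha$. Factors may be too weak to detect or may be concentrated on a few assets. Residual variances may differ by any number of orders of magnitude, and some may vanish. In particular, if the optimal portfolio in an exact factor model is factor neutral, then on the order of $K^2\log M$ samples yield a nearly optimal decision, even when the model cannot be identified.

Three lines of earlier work bear on this result.

The first concerns estimation of large factor models. Fan et al. (2013) treat covariance estimation, and Ding et al. (2021) and Chang et al. (2026) treat minimum-variance portfolios. Fan et al. (2024) allow weak factors, and Zhang et al. (2022) allow strongly unequal noise. The guarantees of this kind that we know of require sufficiently strong factors, together with regularity of the loadings or the residuals. Such conditions make it possible to recover the factors. Our analysis does not pass through their recovery.

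The second lets the objective influence the components. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) correct sample eigenvectors using the linear term of the objective. They prove that this removes a bias that the optimizer would amplify, when factor eigenvalues grow linearly in $M$ and the residual covariance is well conditioned. Supervised and scaled PCA (Bair et al. 2006, Huang et al. 2022) select or weight variables by their association with a response. Our weights serve a different purpose: they control the damage done by errors in the residual variances.

The third is technically closest. Kelner et al. (2024) solve $k$-sparse regression with $h$-factor covariates at the rate $(k^2+h)\log M/N$, with no dependence on conditioning. Our Algorithm 1 adapts their rescaling procedure, and we analyze it with a reweighting theorem of Cohen et al. (2015). In their problem the optimal decision is sparse. In ours it is generally dense and depends on all $M$ residual variances, which is the main difficulty we address.

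We formulate the problem in §2, describe DFA in §3, and state the results in §4. Open questions appear in §5 and proofs in the appendix.

## 2. Problem Formulation

We observe $N$ independent copies of

$$x=Bz+\sigma\circ\varepsilon\in\mathbb R^M,\qquad z\sim\mathcal N(0,I_K),\quad \varepsilon\sim\mathcal N(0,\Lambda),$$

where $M\ge2$, $K\ge 1$, $z$ and $\varepsilon$ are independent, and $\circ$ is the entrywise product. The loadings $B\in\mathbb R^{M\times K}$, the vector $\sigma\ge0$, and the correlation matrix $\Lambda$ are unknown. Let $\Sigma$ be the covariance matrix of $x$. Put $R=\mathrm{diag}(\sigma_i^2)$ and $\Sigma_0=BB^T+R$. In an exact factor model, $\Lambda=I$ and $\Sigma=\Sigma_0$.

Given a known vector $c\neq0$, a decision $u\in\mathbb R^M$ earns $\mathcal G(u)=c^Tu-u^T\Sigma u$. The optimum is $u_*=\frac12\Sigma^{-1}c$. Writing $\|u\|_A^2=u^TAu$, we measure performance by the *relative regret*

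$$\mathcal R(u)=\frac{\mathcal G(u_*)-\mathcal G(u)}{\mathcal G(u_*)}=\frac{\|u-u_*\|_\Sigma^2}{\|u_*\|_\Sigma^2}.$$

Unmarked norms are Euclidean for vectors and spectral for matrices.

**Definition 1.** For $\alpha,\delta\in[0,1/2]$, the class $\mathcal P(K,\alpha,\delta)$ consists of all pairs $(\Sigma,c)$ having a representation as above in which $\Sigma_0$ is invertible, $\|\Lambda-I\|\le\delta$, and $u_0=\frac12\Sigma_0^{-1}c$ satisfies

$$\|B^Tu_0\|^2\le\alpha\,\|u_0\|_{\Sigma_0}^2 .$$

To see the typical size of $\alpha$, suppose that $\sigma>0$ and $B^TR^{-1}B\succeq\ell I$. Let $\vartheta$ be the angle between $R^{-1/2}c$ and the column span of $R^{-1/2}B$. Diagonalizing $R^{-1/2}\Sigma_0R^{-1/2}$ shows that the systematic share is at most $(\cot^2\vartheta)/\ell$. With pervasive factors, meaning $\ell$ of order $M$, and with $\vartheta$ bounded away from zero, $\alpha M$ is bounded. When $\vartheta=\pi/2$, the share is zero at every factor strength.

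We allow an algorithm to output a decision directly. Any $u$ with $\mathcal R(u)<1$ has $c^Tu>0$ and is the plug-in decision of a one-factor covariance estimate. Indeed, for small $t>0$ and $r=c/2-tu$, the matrix $\hat\Sigma=tI+rr^T/(r^Tu)$ satisfies $\hat\Sigma u=c/2$.

## 3. Estimation Algorithm

The optimality condition for $u_0$ reads

$$Ru_0=c/2-B\gamma,\qquad\gamma=B^Tu_0. \tag{2}$$

This suggests estimating the span of $c$ and $B$, dividing by estimated residual variances, and optimizing over the resulting subspace. Each of these steps needs modification. We split the data into five batches $X_1,\dots,X_5\in\mathbb R^{M\times n}$, where $n=\lfloor N/5\rfloor$, and write $S_j=X_jX_j^T/n$.

### 3.1. Rescaling

PCA can be dominated by a few noisy variables, so we first choose units. Let $S$ be a sample covariance matrix, $\Phi\subseteq\mathbb R^M$ a subspace, and $d$ a positive vector. For a pair $p=(\phi,v)\in\Phi\times\mathbb R^M$, define

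$$|p|^2=\|\phi+v\|_S^2+\frac{\|\phi\|^2}{n},\qquad Q_d(p)=|p|+\frac{\|d\circ v\|_1}{s},\qquad s=10^5K .$$

**Algorithm 1** (Rescaling)

*Input:* $S$, $\Phi$. *Output:* $d$.

1. Set $d_i\leftarrow2\sqrt{S_{ii}}$ for all $i$.
2. While some $i$ has $\min\{Q_d(\phi,v):\phi\in\Phi,\ v_i=1\}<d_i/8$, halve that $d_i$.

With $\Phi=\{0\}$, the output is within a constant factor of $\sigma_i$ for all but $2K$ indices. We do not need to know which indices are the exceptions.

### 3.2. Directed Components

For $Y\in\mathbb R^{M\times n}$, let $\mathrm{PC}(Y)$ be the column span of $YV$, where $V$ holds $K$ leading orthonormal eigenvectors of $Y^TY$. In the new units, let $\Psi$ be the span of $c$ and $\mathrm{PC}(X_2)$. This subspace will contain a usable substitute for the right side of (2).

Dividing by estimated variances creates a second problem. Relative errors $\xi_i$ change the factor exposure of a decision $u$ by $\sum_i\xi_iu_ib_i$, where $b_i^T$ is row $i$ of $B$. Small errors can add up to a large exposure, possibly to a factor that ordinary PCA has missed. We therefore extract components again, weighting each asset by how large a position in it the objective may call for. With $P_\Psi$ the projector onto $\Psi$ and $e_i$ the $i$th basis vector, set

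$$\rho=\sqrt{\frac{K+1}{n}},\quad \omega_i=\min\{\rho,\|P_\Psi e_i\|\},\quad \Omega=\mathrm{diag}(\omega),\quad \mathcal W=\Omega^{1/2}\,\mathrm{PC}(\Omega^{1/2}X_3). \tag{3}$$

The portfolios in $\mathcal W$ serve both as proxies for the factors and as hedges against them.

### 3.3. Residual Variances

Call index $i$ *light* if $\|P_\Psi e_i\|\le\rho$, and *heavy* otherwise. Light indices may be very numerous, so their errors must nearly cancel. For light $i$, we use $X_4$ to regress $x_i$, without an intercept, on the returns $w^Tx$, $w\in\mathcal W$. We let $r_i$ be the residual sum of squares divided by $n-\dim\mathcal W-2$.

Heavy indices need individually accurate estimates. Assign each index independently and uniformly to one of two sets $I_1,I_2$, and define

$$\mathcal A_{ij}=\{a:\ a_i=1,\ \mathrm{supp}(a)\subseteq I_j\cup\{i\},\ \|a\|_1\le2\sqrt K,\ \|a\|_{S_4}\le2\}.$$

For heavy $i$, we take the value of a bilinear game,

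$$r_i=\min_{a\in\mathcal A_{i1}}\max_{a'\in\mathcal A_{i2}}a^TS_4a', \tag{4}$$

or $r_i=1$ if either set is empty. The two portfolios share only asset $i$. If either is factor neutral, their covariance in an exact factor model is $\sigma_i^2$. The use of two disjoint groups of variables goes back to Anderson and Rubin (1956) and Ihara and Kano (1986). The game avoids inverting a possibly singular matrix.

### 3.4. Penalized Empirical Optimization

The final step maximizes in-sample payoff over a subspace $\Phi$, with a sparse correction for the exceptional assets:

$$\max_{p=(\phi,v)}\ c^T(\phi+v)-|p|^2-\lambda\|d\circ v\|_1,\qquad \lambda=C_1\sqrt{\frac{\log M}{n}}\ \max_{Q_d(\phi,v)\le1}c^T(\phi+v). \tag{5}$$

Here $C_1$ is a sufficiently large universal constant.

**Algorithm 2** (Directed Factor Analysis)

*Input:* the samples, $c$, $K$. *Output:* $\hat u$.

1. Obtain $d^0$ from Algorithm 1 with input $(S_1,\{0\})$. Divide coordinate $i$ of $c$ and of every sample by $d_i^0$.
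2. Compute $\Psi$ from $X_2$.
3. Compute $\mathcal W$ from $X_3$ by (3).
4. Compute each $r_i$ from $X_4$, and set $h_i=1/\max\{r_i,2^{-14}\}$.
5. Let $\Phi=\{h\circ\psi+w:\psi\in\Psi,\ w\in\mathcal W\}$. Obtain $d$ from Algorithm 1 with input $(S_5,\Phi)$, and solve (5) with $S=S_5$.
6. Return $\hat u_i=(\phi_i+v_i)/d_i^0$.

## 4. Analysis

Our main result holds uniformly over loadings and residual variances. We treat convex programs and eigendecompositions as solved exactly.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that $(\Sigma,c)\in\mathcal P(K,\alpha,\delta)$, $N\le M$, and*

$$\tau^2:=\frac{K^2\log M+\alpha M}{N}+\delta^2\le\frac1C .$$

*Then, with probability at least $0.9$, DFA returns a decision with $\mathcal R(\hat u)\le C\tau^2$. On the same event it solves $O(M^2\log(M\kappa))$ convex programs of polynomial size, where $\kappa$ is the condition number of $\Sigma$.*

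The theorem also covers minimum-variance portfolios. Since $(c^Tu)^2/\|u\|_\Sigma^2\ge4\mathcal G(u)$, the variance of $\hat u/(c^T\hat u)$ is at most $1/(1-\mathcal R(\hat u))$ times the least variance subject to $c^Tu=1$, whenever $\mathcal R(\hat u)<1$.

The next result applies to every decision rule, whatever its computational cost.

**Theorem 2.** *There is a universal constant $C$ such that, if $M\ge C$, $K\le\sqrt M$, and $N\le M$, then every decision rule has an instance in $\mathcal P(K,\alpha,\delta)$ on which, with probability at least $1/2$,*

$$\mathcal R(\hat u)\ge\frac1C\min\Big\{1,\ \frac{K\log M+\alpha M}{N}+\delta^2\Big\}.$$

The zero decision has regret one. Hence, for fixed $K$ and $N\le M$, the two theorems determine the minimax regret in probability up to a constant factor:

$$\min\{1,\ (\log M+\alpha M)/N+\delta^2\}.$$

In an exact factor model with fixed $K$ and $N\le M$, vanishing regret is therefore attainable over the class if and only if $N/(\log M+\alpha M)\to\infty$.

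When $K$ grows, the bounds differ in their first term. The following reduction indicates that a sample size quadratic in $K$ may be unavoidable for efficient methods.

**Proposition 1.** *Suppose a rule using $N$ samples has regret at most $1/2$ with probability at least $0.9$ throughout $\mathcal P(K,1/M,0)$. For large $M$, one call to this rule and one further sample suffice to distinguish $\mathcal N(0,I)$ from $\mathcal N(0,I-(1-M^{-3})\theta\theta^T)$, where $\theta$ is an unknown $K$-sparse unit vector, with both error probabilities at most $0.2$.*

This is sparse PCA with a near-critical negative spike. It is conjectured, with evidence from low-degree polynomials, that polynomial-time tests need about $K^2$ samples (Kelner et al. 2024, Buhai et al. 2024). Our reduction follows the pattern of their reductions to regression.

Finally, the guarantee of Theorem 1 cannot be obtained by estimating a covariance matrix without regard to $c$ and then optimizing. Every such procedure produces a decision that is linear in $c$.

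**Proposition 2.** *Let $M$ be sufficiently large and $N\le\sqrt M$. For every matrix $\Theta$ computed from the samples alone, there is an instance in $\mathcal P(1,0,0)$ on which $\mathcal R(\Theta c)>1/100$ with probability at least $1/2$.*

On the same class, DFA attains regret $1/100$ with $O(\log M)$ samples.

## 5. Conclusion

For a fixed number of Gaussian factors and $N\le M$, the worst-case difficulty of the decision problem is determined by the systematic share of the optimal decision, the residual correlation, and $\log M$. An efficient algorithm attains this rate without recovering the model.

The constants in our analysis are large, and we have not tested DFA on data. It remains open whether an inefficient rule can attain the bound of Theorem 2 when $K$ grows. Non-Gaussian residuals and inequality constraints on the decision are also natural subjects for further work.

## Appendix A. Proofs

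The symbol $\lesssim$ hides universal constants that do not depend on the constant $C$ of Theorem 1. In §§A.1–A.4 we scale $c$ so that $\|u_*\|_\Sigma=1$, and we put $\eta=\sqrt{(\log M)/n}$. Taking $C$ large makes $K\eta\lesssim\tau$ as small, and $M$ as large, as needed. "With high probability" means with probability $1-O(1/M)$. Each batch is analyzed conditionally on the earlier ones.

Since $(1-\delta)\Sigma_0\preceq\Sigma\preceq(1+\delta)\Sigma_0$ and $\Sigma(u_0-u_*)=(\Sigma-\Sigma_0)u_0$, we have

$$\|u_0\|_{\Sigma_0}^2\le\tfrac32,\qquad\|u_0-u_*\|_\Sigma^2\le3\delta^2. \tag{A1}$$

Also, $\frac12\|\sigma\circ u\|^2\le\|u\|_\Sigma^2\le\|B^Tu\|^2+\frac32\|\sigma\circ u\|^2$ for all $u$.

We use two standard bounds for a standard Gaussian matrix $E$ with $n$ columns (Vershynin 2018). The Hanson–Wright inequality and a net give, for fixed $G\succeq0$ or fixed $A$ and with probability at least $1-2e^{-n}$,

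$$\|E^TGE-(\mathrm{tr}\,G)I\|\lesssim\sqrt n\|G\|_F+n\|G\|,\qquad\|AE\|\lesssim\|A\|_F+\sqrt n\|A\|. \tag{A2}$$

The matrix deviation inequality gives, for a set $\mathcal T$ of unit vectors and with probability at least $1-2e^{-t^2}$,

$$\sup_{y\in\mathcal T}\big|\|E^Ty\|-\sqrt n\big|\lesssim\mathbb E\sup_{y\in\mathcal T}|g^Ty|+t,\qquad g\sim\mathcal N(0,I). \tag{A3}$$

### A.1. Rescaling

**Lemma 1.** *Fix a vector $\bar u$, a subspace $\Phi$, and an index set $\mathcal J$ with $\dim\Phi+|\mathcal J|\lesssim K^2$. Put $\ell(v)=\sum_{i\notin\mathcal J}\sigma_i|v_i|$. With high probability, the sample covariance $S$ of a batch satisfies, for all $\phi\in\Phi$, $v\in\mathbb R^M$, and $u=\phi+v$,*

$$\big|\|u\|_S-\|u\|_\Sigma\big|\lesssim\eta\,(K\|u\|_\Sigma+\ell(v)), \tag{A4}$$

$$|\bar u^T(S-\Sigma)u|\lesssim\eta\,\|\bar u\|_\Sigma\,(K\|u\|_\Sigma+\ell(v)). \tag{A5}$$

**Proof.** Regard the linear functions of $(z,\varepsilon)$ as a Euclidean space with covariance as inner product. Let $\mathcal L$ be spanned by the coordinates of $z$, the variables $\phi^Tx$ with $\phi\in\Phi$, and the $\varepsilon_i$ with $i\in\mathcal J$. Let $P$ project onto $\mathcal L^\perp$. Then $\dim\mathcal L\lesssim K^2$ and

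$$P(u^Tx)=\sum_{i\notin\mathcal J}\sigma_iv_iP\varepsilon_i,\qquad\|P\varepsilon_i\|\le1 .$$

For $m=1,2,4,\dots$, let $\mathcal T_m$ be the set of unit vectors $y$ with $Py\in m\cdot\mathrm{conv}\{\pm P\varepsilon_i\}$. For this set, the expectation in (A3) is $\lesssim K+m\sqrt{\log M}$. Apply (A3) with $t=m\sqrt{\log M}$ and take a union bound over $m$. For $u\ne0$, the vector $u^Tx/\|u\|_\Sigma$ lies in some $\mathcal T_m$ with $m\le1+2\ell(v)/\|u\|_\Sigma$. This gives (A4).

By Bernstein's inequality, the sample covariances of $\bar u^Tx$ with each $P\varepsilon_i$, and with each member of an orthonormal basis of $\mathcal L$, all have error $\lesssim\eta\|\bar u\|_\Sigma$ with high probability. Decomposing $u^Tx$ along $\mathcal L$ and $\mathcal L^\perp$ gives (A5). □

**Lemma 2.** *Let $\mu$ be either $\sigma$ or the all-ones vector. Every set of $2K$ indices contains an index $i$ and the support of a vector $v$ such that $v_i=1$, $B^Tv=0$, and $\|\mu\circ v\|\le\sqrt2\,\mu_i$.*

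**Proof.** The vectors supported on the set and satisfying $B^Tv=0$ form a space of dimension at least $K$. The map $v\mapsto\mu\circ v$ is injective on this space, since $\Sigma_0$ is invertible. The projector $\Pi$ onto its image has trace at least $K$, so $\Pi_{ii}\ge1/2$ for some $i$. Choose $v$ with $\mu\circ v=\Pi e_i$. Then $\mu_iv_i=\Pi_{ii}$ and $\|\mu\circ v\|^2=\Pi_{ii}$. Now divide $v$ by $v_i$. □

**Lemma 3.** *Fix $\Phi$ with $\dim\Phi\le2K+1$. There is a fixed set $\mathcal J$ as in Lemma 1 such that, with high probability, Algorithm 1 stops and its output satisfies, for all $p=(\phi,v)$,*

$$\ell(v)\le\|d\circ v\|_1,\qquad\|\phi+v\|_\Sigma\le2Q_d(p),\qquad\|d\circ v\|_\infty\le8Q_d(p). \tag{A6}$$

*If $\Phi=\{0\}$, then also $d\ge\sigma$, and $d_i\le64\sigma_i$ outside a set $H_0$ of fewer than $2K$ indices.*

**Proof.** Lemma 1 of Cohen et al. (2015) states that the rows of a matrix with $m$ columns can be multiplied by weights in $[0,1]$, at most $ms$ of them different from one, so that all leverage scores are at most $1/s$. Hence there is $\pi\in[0,1]^M$ such that $\mathcal J=\{i:\pi_i\ne1\}$ has size at most $s\dim\Phi$, and the projector $\Pi$ onto $\pi\circ\sigma\circ\Phi$ has diagonal entries at most $1/s$. It follows that $|\Pi_{ij}|\le1/s$ for all $i,j$. For $\Phi=\{0\}$, all weights equal one.

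Because $K\eta$ is small, (A4) gives

$$\big|\|u\|_S-\|u\|_\Sigma\big|\le\tfrac12\|u\|_\Sigma+\ell(v)/(2s). \tag{A7}$$

We claim that $d\ge\pi\circ\sigma$ throughout the algorithm. This holds initially, since $\Sigma_{ii}/4\le S_{ii}\le4\Sigma_{ii}$ for all $i$ with high probability. While it holds, $\ell(v)\le\|d\circ v\|_1$, and so

$$Q_d(p)\ge\tfrac12\|u\|_\Sigma+\|d\circ v\|_1/(2s). \tag{A8}$$

If $v_i=1$ and $y=\pi\circ\sigma\circ v$, then

$$2\|u\|_\Sigma\ge\|\pi\circ\sigma\circ u\|\ge\|(I-\Pi)y\|\ge y_i-\|y\|_1/s\ge\pi_i\sigma_i-\|d\circ v\|_1/s .$$

Thus $Q_d(p)\ge\pi_i\sigma_i/4$. The algorithm halves $d_i$ only if $d_i>2\pi_i\sigma_i$, which proves the claim.

When $v_i=1$, one of $|u_i|$ and $|\phi_i|$ is at least $1/2$. By (A8) and the bound $Q_d(p)\ge\|\phi\|/\sqrt n$, we always have

$$d_i\gtrsim\min\{\lambda_{\min}(\Sigma)^{1/2},\,n^{-1/2}\}, \tag{A9}$$

and the second term can be omitted when $\Phi=\{0\}$. So the algorithm stops. The last inequality in (A6) follows from the stopping rule by homogeneity.

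Now let $\Phi=\{0\}$, and suppose that $2K$ indices have $d_i>64\sigma_i$. Apply Lemma 2 to them with $\mu=\sigma$. The resulting $v$ has at most $2K$ nonzero entries, so (A6) gives $\|d\circ v\|_\infty\le16\|v\|_S$. By (A7), $\|v\|_S\le2\|\sigma\circ v\|$. Hence $d_i\le32\sqrt2\,\sigma_i$, a contradiction. □

The change of units in Step 1 preserves the regret and the class $\mathcal P(K,\alpha,\delta)$. Through §A.4 we work in the new units, in which

$$\sigma_i\le1\ \text{ for all }i,\qquad\sigma_i\ge1/64\ \text{ for }i\notin H_0 .$$

### A.2. Hedging with Principal Components

The next lemma replaces the usual eigenvector perturbation bound. It needs no spectral gap.

**Lemma 4.** *Fix $L\in\mathbb R^{M\times K}$, $a>0$, and diagonal matrices $D,J$ with $D^2\preceq aI$, $\mathrm{tr}\,D^4\le a^2n$, and $\|J\|\le64$. Let $Y=LZ+D\Lambda^{1/2}E$, where $Z$ and $E$ are independent standard Gaussian matrices with $n$ columns. With $V$ as in the definition of $\mathrm{PC}(Y)$, write*

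$$YV/\sqrt n=LT+F,\qquad T=ZV/\sqrt n,\qquad F=D\Lambda^{1/2}EV/\sqrt n .$$

*Let $P$ project onto the column span of $JL$. With high probability, $\|PJF\|^2\lesssim a$, and for all $\gamma\in\mathbb R^K$ and $y\in\mathbb R^M$ there is $\theta\in\mathbb R^K$ such that $r=P(JL\gamma+y-J(LT+F)\theta)$ satisfies*

$$\|r\|^2+a^{-1}\|L^TJr\|^2+a\|\theta\|^2\lesssim a\|\gamma\|^2+\|y\|^2. \tag{A10}$$

**Proof.** Let $P_L$ project onto the column span of $L$. Then

$$Y^TY=(P_LY)^T(P_LY)+E^TGE,\qquad G=\Lambda^{1/2}D(I-P_L)D\Lambda^{1/2}.$$

We have $\|G\|\lesssim a$ and $\|G\|_F\lesssim a\sqrt n$. By (A2), the eigenvalues of $E^TGE$ lie in an interval of length $\lesssim an$. The first summand has rank at most $K$, so the $(K+1)$st eigenvalue of $Y^TY$ is at most the largest eigenvalue of $E^TGE$. Hence $\|P_LYt\|^2\lesssim an$ for every unit vector $t$ orthogonal to the columns of $V$.

Also by (A2), both $\|P_LD\Lambda^{1/2}E\|^2$ and $\|PJD\Lambda^{1/2}E\|^2$ are $\lesssim an$. Put $L_0=JL$. For a universal multiple $A$ of $a$, we thus have, with high probability,

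$$\|L_0Z(I-VV^T)\|^2\le An,\qquad\|PJF\|^2\le A,\qquad ZZ^T\succeq nI/4 .$$

For $r$ in the column span of $L_0$, define

$$f=L_0^Tr,\qquad\theta=T^Tf/A,\qquad q^2=\|r\|^2+A\|\theta\|^2 .$$

Consider the linear equation in $r$

$$r+L_0T\theta+PJF\theta=L_0\gamma+Py. \tag{A11}$$

The inner product of its left side with $r$ is at least $q^2-\sqrt A\|r\|\|\theta\|\ge q^2/2$. The left side is therefore an invertible function of $r$ on this span, and (A11) has a solution. Furthermore,

$$\tfrac14\|f\|^2\le\frac{\|Z^Tf\|^2}{n}=\|T^Tf\|^2+\frac{\|(I-VV^T)Z^TL_0^Tr\|^2}{n}\le Aq^2 .$$

Taking the inner product of (A11) with $r$ gives

$$q^2/2\le f^T\gamma+r^Ty\le(2\sqrt A\|\gamma\|+\|y\|)\,q .$$

The last two displays imply (A10). □

**Lemma 5.** *With high probability, there are $\psi\in\Psi$ and $u_1\in\mathbb R^M$ such that $\|\psi\|\lesssim1$, $\|u_1-u_*\|_\Sigma\lesssim\tau$, and $(u_1)_i=\psi_i/\sigma_i^2$ for all $i\notin H_0$.*

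**Proof.** Apply Lemma 4 to $X_2$ with

$$L=B,\quad D=\mathrm{diag}(\sigma),\quad a=\sqrt{M/n}\ge1,\quad J_{ii}=1/\max\{\sigma_i,1/64\}.$$

Take $y=0$ and $\gamma=B^Tu_0$, so that $\|\gamma\|^2\lesssim\alpha$. Define

$$\xi=B\gamma-(BT+F)\theta,\qquad\psi=c/2-(BT+F)\theta\in\Psi,\qquad u_1=u_0+J^2\xi .$$

By (2), $\psi=Ru_0+\xi$. This gives the identity outside $H_0$.

We have $J\xi=r-(I-P)JF\theta$ and $B^TJ^2\xi=B^TJr$, while $\|F\|\lesssim a$ by (A2). So (A10) yields

$$\|J\xi\|^2+\|B^TJ^2\xi\|^2\lesssim a^2\|\gamma\|^2\lesssim\alpha M/n .$$

Since $\sigma_iJ_{ii}\le1$, it follows that $\|u_1-u_0\|_\Sigma\lesssim\tau$, and (A1) gives $\|u_1-u_*\|_\Sigma\lesssim\tau$. Since $J\succeq I$, we also have $\|\psi\|\le\|\sigma\circ u_0\|+\|J\xi\|\lesssim1$. □

To describe what $\mathcal W$ can hedge, define

$$\Gamma=(I+B^T\Omega B/\rho)^{-1},\qquad g_i=b_i^T\Gamma b_i,\qquad\|\zeta\|_\diamond^2=\|\zeta\|^2+\zeta^TB\Gamma B^T\zeta .$$

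The matrix $\Omega^{1/2}B\Gamma B^T\Omega^{1/2}$ has rank at most $K$ and norm at most $\rho$. With the convention $0/0=0$, we obtain

$$\sum_i\omega_ig_i\le K\rho,\qquad\|\zeta\|_\diamond^2\le2\rho\sum_i\zeta_i^2/\omega_i. \tag{A12}$$

**Lemma 6.** *With high probability, for every $f\in\mathbb R^K$ there is $w\in\mathcal W$ with $\|f-B^Tw\|^2+\|w\|^2\lesssim f^T\Gamma f$.*

**Proof.** We have $\sum_i\omega_i^2\le\dim\Psi\le\rho^2n$. So Lemma 4 applies to $\Omega^{1/2}X_3$ with

$$L=\Omega^{1/2}B,\quad D=\Omega^{1/2}\mathrm{diag}(\sigma),\quad a=\rho,\quad J=I .$$

Take $\gamma=0$ and $y=L\Gamma f/\rho$. Then $f-L^Ty=\Gamma f$ and $\|\Gamma f\|^2+\rho\|y\|^2=f^T\Gamma f$.

Let $w=\Omega^{1/2}(LT+F)\theta\in\mathcal W$. Then $f-B^Tw=\Gamma f+L^Tr$, and $\|L^Tr\|^2\lesssim\rho\|y\|^2$ by (A10).

Next, $LT\theta=y-r-PF\theta$ has norm $\lesssim\|y\|$. By (A2), $\|\Omega^{1/2}F\|\lesssim\|\omega\|/\sqrt n+\rho\lesssim\rho$, and by (A10), $\|\theta\|\lesssim\|y\|/\sqrt\rho$. Therefore $\|w\|^2\lesssim\rho\|y\|^2$. □

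### A.3. Residual Variances

**Lemma 7.** *With probability at least $0.96$, there is a set $H\supseteq H_0$ of size at most $k=802K$ with the following property. The vector $\zeta$ that vanishes on $H$, and has entries $\zeta_i=(h_i-\sigma_i^{-2})\psi_i$ elsewhere, satisfies $\|\zeta\|_\diamond\lesssim\tau$.*

**Proof.** *The exceptional set.* Call $i$ replicable from $I$ if some $a$ supported on $I\cup\{i\}$ has $a_i=1$, $B^Ta=0$, $\|a\|\le\sqrt2$, and $\|a\|_1\le2\sqrt K$. By Lemma 2, fewer than $2K$ members of $I$ fail to be replicable from $I$.

Whether $i$ is replicable from $I_j$ is independent of whether $i\in I_j$. So the expected number of all indices not replicable from $I_j$ is at most $4K$. (A similar count appears in Cohen et al. 2015.) Let $H$ consist of $H_0$ and the indices that fail for $I_1$ or $I_2$. By Markov's inequality, $|H|\le k$ with probability at least $0.99$. We condition on the split.

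*Heavy indices.* With high probability, all sample second moments of $(z,\varepsilon)$ in the fourth batch have error $\lesssim\eta$. Since $\|B^Ta\|_1\le\sqrt K\|a\|_\Sigma$, any $a,a'$ with $\ell_1$ norms at most $2\sqrt K$ satisfy

$$|a^T(S_4-\Sigma)a'|\lesssim K\eta\,(\|a\|_\Sigma+2)(\|a'\|_\Sigma+2). \tag{A13}$$

As $K\eta$ is small, every member of $\mathcal A_{ij}$ has $\|a\|_\Sigma\le3$. For $i\notin H$, the replicating vector $a^{(j)}$ for $I_j$ has $\|a^{(j)}\|_\Sigma^2\le3$, so (A13) also shows that it belongs to $\mathcal A_{ij}$.

The support of any $a'\in\mathcal A_{i2}$ meets that of $a^{(1)}$ only at $i$. Hence

$$a^{(1)T}\Sigma a'=\sigma_i^2+(\sigma\circ a^{(1)})^T(\Lambda-I)(\sigma\circ a')=\sigma_i^2+O(\delta).$$

The same holds with the two sets exchanged. Playing $a^{(1)}$ bounds (4) from above, and playing $a^{(2)}$ bounds it from below. Thus $|r_i-\sigma_i^2|\lesssim K\eta+\delta\lesssim\tau$.

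Since $\sigma_i\ge1/64$, this gives $|h_i-\sigma_i^{-2}|\lesssim\tau$. Heavy indices have $\omega_i=\rho$, so by (A12) their part of $\zeta$ has $\diamond$-norm $\lesssim\tau\|\psi\|\lesssim\tau$.

*Light indices.* Here $|\psi_i|\le\omega_i\|\psi\|\lesssim\omega_i$. Let $\Pi$ denote conditional expectation given $\{w^Tx:w\in\mathcal W\}$. The population regression residual is

$$x_i-\Pi x_i=\sigma_i\varepsilon_i+\beta_i,\qquad\beta_i=(I-\Pi)(b_i^Tz)-\sigma_i\Pi\varepsilon_i .$$

Lemma 6 with $f=b_i$ gives $\mathrm{Var}\,\beta_i\lesssim g_i+q_i$, where $q_i=\mathrm{Var}(\Pi\varepsilon_i)$. Moreover, $\sum_iq_i\le\|\Lambda\|\dim\mathcal W\le2K$.

These residuals are jointly Gaussian and independent of the regressors. The residual sums of squares therefore have the same joint law as the coordinatewise sums of squares of $\nu=n-\dim\mathcal W$ independent copies of $x-\Pi x$. We use this representation. Let $\chi_i^2$ and $m_i^2$ be the corresponding sums of squares of $\varepsilon_i$ and $\beta_i$, each divided by $\nu-2$. Then

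$$|\sqrt{r_i}-\sigma_i\chi_i|\le m_i,\qquad\mathbb E\,m_i^2\lesssim g_i+q_i .$$

On light indices outside $H$, write $\zeta=\zeta'+\zeta''$, where

$$\zeta_i'=\big(h_i-(\sigma_i\chi_i)^{-2}\big)\psi_i,\qquad\zeta_i''=\sigma_i^{-2}(\chi_i^{-2}-1)\psi_i ,$$

and set both vectors to zero elsewhere.

With high probability, every $\chi_i$ is at least $1/2$. Then $\sigma_i\chi_i\ge2^{-7}$ outside $H$. The map $t\mapsto\max\{t,2^{-7}\}^{-2}$ is Lipschitz, so $|\zeta_i'|\lesssim m_i\omega_i$. By (A12), $\|\zeta'\|_\diamond^2\lesssim\rho\sum_i\omega_im_i^2$, and

$$\mathbb E\Big[\rho\sum_i\omega_im_i^2\Big]\lesssim\rho\sum_i\omega_i(g_i+q_i)\lesssim K\rho^2\lesssim K^2/n .$$

Each $\chi_i^{-2}-1$ has mean zero and variance $2/(\nu-4)$. By the Hermite expansion, the covariance matrix of these variables is $\sum_{j\ge1}p_j\Lambda^{\circ j}$, with $p_j\ge0$ and $\sum_jp_j=2/(\nu-4)$. The Schur product theorem gives $\Lambda^{\circ j}\preceq\|\Lambda\|I$. Consequently,

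$$\mathbb E\|\zeta''\|_\diamond^2\lesssim\frac1n\sum_{i\text{ light}}\psi_i^2(1+g_i)\lesssim\frac{1+K\rho^2}{n}\lesssim\frac1n .$$

Two applications of Markov's inequality, each with failure probability $0.01$, complete the proof. □

### A.4. Proof of Theorem 1

*A good candidate.* Take $\psi,u_1,\zeta$ from Lemmas 5 and 7, and take $w$ from Lemma 6 with $f=B^T\zeta$. Then $\|\zeta-w\|_\Sigma+\|w\|\lesssim\|\zeta\|_\diamond\lesssim\tau$. Define

$$\bar u=u_1+\zeta-w,\qquad\bar\phi=h\circ\psi-w\in\Phi,\qquad\bar v=\bar u-\bar\phi,\qquad\bar p=(\bar\phi,\bar v).$$

Outside $H$ we have $(u_1+\zeta)_i=h_i\psi_i$. Therefore

$$\|\bar u-u_*\|_\Sigma\lesssim\tau,\qquad\|\bar\phi\|\lesssim1,\qquad\mathrm{supp}(\bar v)\subseteq H. \tag{A14}$$

These objects and $\Phi$ are independent of the fifth batch, so Lemmas 1 and 3 apply to that batch. Note that $s\ge64k$.

*The size of $\lambda$.* By (A6), $c^T(\phi+v)\le2\|\phi+v\|_\Sigma\le4Q_d(p)$ for every $p$. For the candidate, (A6) gives $\|d\circ\bar v\|_1\le8kQ_d(\bar p)\le sQ_d(\bar p)/8$. Together with (A7), this yields

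$$Q_d(\bar p)\le\tfrac32\|\bar u\|_\Sigma+\|\bar\phi\|/\sqrt n+\tfrac3{16}Q_d(\bar p),$$

so $Q_d(\bar p)\lesssim1$. Also $c^T\bar u\ge2-2\|\bar u-u_*\|_\Sigma\ge1$. Hence $\lambda$ lies between two positive universal multiples of $C_1\eta$.

*The optimization.* Let $p=(\phi,v)$ have objective value in (5) at least that of $\bar p$. Write

$$\Delta=p-\bar p=(\phi_\Delta,v_\Delta),\qquad u_\Delta=\phi_\Delta+v_\Delta,\qquad m=\|d\circ v_\Delta\|_1 .$$

Expanding the objective and using $c=2\Sigma u_*$ gives

$$|\Delta|^2+\lambda\big(\|d\circ v\|_1-\|d\circ\bar v\|_1\big)\le2(u_*-\bar u)^T\Sigma u_\Delta+2\bar u^T(\Sigma-S_5)u_\Delta-2\bar\phi^T\phi_\Delta/n .$$

Because $\bar v$ is supported on $H$, (A6) implies

$$\|d\circ v\|_1-\|d\circ\bar v\|_1\ge m-2k\|d\circ v_\Delta\|_\infty\ge\tfrac34m-16k|\Delta| .$$

By (A4) and (A6), $\|u_\Delta\|_\Sigma\lesssim|\Delta|+\eta m$. By (A5) and (A14), the right side of the expanded inequality is then $\lesssim\tau|\Delta|+\eta m$. Thus, for a constant $C_2$ that does not depend on $C_1$,

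$$|\Delta|^2+\tfrac34\lambda m\le(C_2\tau+16k\lambda)|\Delta|+C_2\eta m .$$

Choose $C_1$ so that $\lambda\ge2C_2\eta$. Since $k\lambda\lesssim\tau$, we obtain $|\Delta|^2+\lambda m/4\lesssim\tau|\Delta|$. Hence $|\Delta|\lesssim\tau$, $\eta m\lesssim\tau^2$, and $\|u_\Delta\|_\Sigma\lesssim\tau$.

In particular, the set of such $p$ is compact, so (5) has a solution. By (A14), every solution has regret $\lesssim\tau^2$. The total failure probability is at most $0.04+O(1/M)\le0.1$.

*The computation.* By (A9), Step 1 makes $O(M\log(2\kappa))$ halvings, and the rescaled covariance matrix has eigenvalues between universal multiples of $1/\kappa$ and $\kappa$. By (A9) again, Step 5 makes $O(M\log(M\kappa))$ halvings. Each search for an index to halve requires at most $M$ convex programs. The remaining steps require $O(M)$ more. □

### A.5. Proof of Theorem 2

We construct one family of instances for each term. Within a family, $c$ is fixed, and instances are indexed by unit vectors $\theta$ at mutual distance at least $1/2$. Let $D$ be the logarithm of their number. For a parameter $t\le1/2$, each family has $\Sigma\succeq I/3$ and $\|u_*\|_\Sigma^2\le2$, and distinct optimal decisions are at least $t/2$ apart.

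Suppose that all one-sample Kullback–Leibler divergences within the family are at most $D/(4N)$. Fano's inequality then gives an instance on which $\|\hat u-u_*\|\ge t/4$, and so $\mathcal R(\hat u)\ge t^2/96$, with probability at least $1/2$.

1. Let $\theta\in\mathbb R^{M-1}$ be $K$-sparse. The Varshamov–Gilbert bound allows $D\gtrsim K\log(M/K)\gtrsim K\log M$. Let $(x_2,\dots,x_M)$ be standard Gaussian, let $x_1=t\theta^T(x_2,\dots,x_M)+\varepsilon_1$, and let $c=2e_1$. The coordinates in the support of $\theta$ serve as factors. The optimum $u_*=(1,-t\theta)$ has no factor exposure. The divergences are at most $2t^2$, so we may take $t^2\gtrsim\min\{1,K\log M/N\}$.

2. Suppose $\alpha>0$, and let $\theta\in\mathbb R^{M-2}$, with $D\gtrsim M$. Set
$$u=\big(\tfrac12,\ (\tfrac34-\alpha-t^2)^{1/2},\ t\theta\big),\quad b=(2e_1-u)/\sqrt\alpha,\quad\Sigma=I+bb^T,\quad c=4e_1 .$$
Then $b^Tu=\sqrt\alpha$, $\Sigma u=c/2$, and $\|u\|_\Sigma=1$. So $u=u_*$, and the systematic share is $\alpha$. Revealing $z$ bounds each divergence by $\|b-b'\|^2/2\le2t^2/\alpha$. We may take $t^2\gtrsim\min\{1,\alpha M/N\}$.

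3. Suppose $\delta>0$, and let $\theta\perp e_1$, with $D\gtrsim M$. Set $B=0$, $c=2e_1$, and $\Sigma=\Lambda=I+t(e_1\theta^T+\theta e_1^T)$, with $t\le\delta$. Then $u_*=(e_1-t\theta)/(1-t^2)$. The divergences are $\lesssim t^2$. Since $N\le M$, we may take $t\gtrsim\delta$.

The largest of these bounds proves the theorem. □

### A.6. Proof of Proposition 1

Put $\mu=M^{-3}$, and let $\Pi$ be the coordinate projector onto the support of $\theta$. The spiked covariance is an exact factor model with

$$BB^T=(1-\mu)(\Pi-\theta\theta^T),\qquad R=I-(1-\mu)\Pi .$$

Draw $c\sim\mathcal N(0,I)$ and run the rule. With probability $1-o(1)$, $\|c\|^2\le2M$ and $(c^T\theta)^2\ge2/M$. Then $c^T\Sigma^{-1}c\ge2M^2$ and $\|B^T\Sigma^{-1}c\|^2\le2M$, so the instance belongs to $\mathcal P(K,1/M,0)$.

On this event, regret at most $1/2$ implies $(c^T\hat u)^2/\|\hat u\|_\Sigma^2\ge4\mathcal G(\hat u)\ge M^2$. Hence $\|\hat u\|_\Sigma^2\le2\|\hat u\|^2/M$.

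Take a fresh sample $x$, and declare a spike if $\hat u\ne0$ and $|\hat u^Tx|\le M^{-1/4}\|\hat u\|$. The error probability is $o(1)$ under $\mathcal N(0,I)$ and at most $0.1+o(1)$ under the spike. □

### A.7. Proof of Proposition 2

Choose an index $j$ uniformly. Set $b_j=0$, and draw the other $b_i$ independently from $\mathcal N(0,1/M)$. Let $x_j=z$, let $x_i=b_iz+\varepsilon_i$ for $i\ne j$, and let $c=2b$. The optimum $u_*=b-\|b\|^2e_j$ has no factor exposure, and $\|u_*\|_\Sigma=\|b\|$.

With probability $1-o(1)$, $\|b\|^2\in[0.9,1.1]$, and then $\Sigma\succeq I/3$. In that case, with $A=2\Theta$, regret at most $1/100$ implies the event

$$\mathcal E=\{\|Ab\|\le2,\ |(Ab)_j|\ge1/2\}.$$

It suffices to show that $\Pr(\mathcal E)\le1/4+o(1)$.

Given $j$ and the data matrix $X$, the vector $b$ is Gaussian with some mean $m_j$ and with covariance $q_j(I-e_je_j^T)$, where $q_j=1/(M+\|X^Te_j\|^2)$. Call $j$ regular if $q_j\ge1/(2M)$ and $\|m_j\|^2\le M^{-1/4}$. For the true index, Jensen's inequality gives $\mathbb E\|m_j\|^2\le N/M$. So the true index is regular with probability $1-o(1)$.

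Let $\mathcal L(X)$ be the set of regular $j$ with $\Pr(\mathcal E\mid X,j)\ge1/4$. Any Gaussian vector $y$ satisfies $\mathbb E\,e^{-\|y\|^2}\le(1+2\,\mathrm{tr}\,\mathrm{Cov}\,y)^{-1/2}$. Applying this to $Ab$ shows that $\|A(I-e_je_j^T)\|_F^2\lesssim M$ for each $j\in\mathcal L(X)$. If $\mathcal L(X)$ has two or more members, then $\|A\|_F^2\lesssim M$. Each $j\in\mathcal L(X)$ also satisfies

$$\tfrac1{16}\le\mathbb E[(Ab)_j^2\mid X,j]\le2M^{-1/4}\|A^Te_j\|^2 .$$

It follows that $|\mathcal L(X)|\lesssim M^{3/4}$.

Given $j$ and the row $y=X^Te_j$, the other rows of $X$ are independent $\mathcal N(0,I+yy^T/M)$ vectors. The divergence of the law of $X$ given $j$ from that of a standard Gaussian matrix is therefore at most $\mathbb E\|y\|^4/(4M)\le1$. Fano's inequality for lists gives $\Pr(j\in\mathcal L(X))\lesssim1/\log M$. Hence $\Pr(\mathcal E)\le1/4+o(1)$. □
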